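\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Almost linear evaluation complexity for the minimization of convex partially separable functions with nonconvex elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function of $n$ variables given as a sum of $m$ smooth black-box elements, each depending on few variables. If every element is convex, a nearly linear number of element evaluations is known to suffice. If only the sum is convex, the known bounds grow like $mn$, or polynomially in the condition number or in the inverse accuracy. We prove that convexity of the elements is not needed when the interaction graph has small treewidth. For treewidth $n^{o(1)}$, a randomized derivative-free algorithm reaches any inverse polynomial accuracy with $m\,n^{o(1)}$ element evaluations. This covers banded, chained and arrowhead problems, and it is optimal up to the factor $n^{o(1)}$. The same bound holds for monotone variational inequalities whose local terms are not monotone. The results count evaluations only: the algorithm comes from a minimax argument and is not computationally efficient.
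\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C25, 90C60, 90C33

\section{Introduction}\label{sec1}
This paper deals with coordinate partially separable problems
\begin{equation}\label{prob}
\begin{aligned}
\min_x\;& f(x)=\sum_{j=1}^m f_j(x_{S_j})\\
\text{s.t. }& x\in X=\{x\in[-1,1]^n\mid x_{S_j}\in X_j,\ j=1,\ldots,m\},
\end{aligned}
\end{equation}
where the nonempty index sets $S_j\subseteq\{1,\ldots,n\}$ and the closed convex sets $X_j$ are known. The \emph{elements} $f_j$ are smooth black boxes that can be evaluated one at a time. We assume that $f$ is convex on $X$, but we make no convexity assumption on the elements. An unconstrained problem with a known bound on a minimizer takes this form after scaling.

Derivative-free methods that exploit this structure include the direct search of Porcelli and Toint \cite{PT22} and the penalty decomposition method of Cecere, Lapucci, Pucci and Sciandrone \cite{CLPS25}. Their purpose is to solve large problems with few evaluations of each element. The analysis in \cite{CLPS25} gives asymptotic convergence to stationary points, and the savings are shown by experiments. Its authors suggest ADMM-type schemes for the case of a convex objective.

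There is an obstacle here. Once the variables are duplicated, the objective $\sum_jf_j(y_j)$ is convex only if every element is convex, and this is a much stronger requirement than convexity of $f$. One can add any function of a shared variable to one element and subtract it from another without changing $f$. Moreover, a convex splitting need not exist. For instance, $(x_1+x_2+x_3)^2$ is a sum of functions of two variables. If these were convex, they would be affine along the plane $x_1+x_2+x_3=0$, hence affine near the origin, which is impossible. The issue goes back to Griewank and Toint \cite{GT84}, who characterized the sparsity patterns for which the elements can always be made \emph{locally} convex by moving quadratic terms among them.

The known complexity bounds reflect this distinction. We list them in terms of calls to single elements, omitting logarithms and the cost of finite differences.
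\begin{enumerate}[(i)]
\item If all elements are convex, about $\sum_j|S_j|$ calls suffice, by a theorem of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY22}; see \cite{GLPSWY24} for a weighted version. These algorithms, like disaggregated bundle methods \cite{PZB22}, use cuts that are valid for one element at a time.
\item If only $f$ is convex, cutting-plane methods \cite{LSW15} need about $n$ full gradients, that is, $mn$ calls.
\item Accelerated gradient methods \cite{Nes04} need $m$ times the square root of the condition number, or of order $m/\sqrt{\varepsilon}$ calls for accuracy $\varepsilon$.
\item Dynamic programming on a grid \cite{BB72} needs no convexity, but its cost is a power of $1/\varepsilon$ whose exponent grows with the treewidth.
\end{enumerate}
Here treewidth refers to the \emph{interaction graph}, in which two variables are adjacent if they lie in a common $S_j$. For a convex objective with arbitrary elements, we know of no bound with polylogarithmic dependence on the accuracy that improves on $mn$, even if the Hessian of $f$ is banded.

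We show that an almost linear bound holds whenever the treewidth $\tau$ is small. Theorem \ref{thm:convex} states that an $\varepsilon$-minimizer can be found with at most
\begin{equation}\label{bound}
m\,n^{\gamma}\,\big((\tau+1)\Lambda\big)^{C/\gamma}\qquad\text{for every }\gamma\in(0,1]
\end{equation}
element evaluations. Here $C$ is an absolute constant, and $\Lambda$ is logarithmic in $m$, $n$, $1/\varepsilon$ and the regularity constants. Thus, if $(\tau+1)\Lambda=n^{o(1)}$, the problem is solved at the price of $n^{o(1)}$ evaluations of the whole objective. In the chained and arrowhead test families of \cite{CLPS25}, the treewidth does not grow with the number of elements. We derive the result from Theorem \ref{thm:vi}, which gives the same bound for monotone variational inequalities.

The proof runs as follows. By the minimax theorem, we may assume that the instance is drawn from a known prior. We arrange the variables in a shallow tree, so that each element involves a single path. The posterior law of the solution on a path is a low-dimensional martingale, so it can change appreciably only a few times. We evaluate an element again only when this happens on its path, and we stop when it happens nowhere. The main step is to show that we can then only be at a solution. Moves in disjoint subtrees can be superposed, so few evaluations determine the gradient at exponentially many points. Convexity of the sum at these points replaces convexity of the elements.

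Several ingredients come from earlier work. The reduction to a known prior was used for convex bandits in \cite{BDKP15}. The tree is that of nested dissection \cite{Geo73,BGHK95}, and lazily updated multiscale bases on it were used for linear programs in \cite{DLY21}. Combining polls in independent subspaces appears in \cite{PT22}, and calling an element only when its local description has become inadequate is the principle of \cite{DJLPY22}. We control heavy tails of the posterior by a dynamic form of the outlier removal of Dunagan and Vempala \cite{DV04}.

Section \ref{sec2} introduces the monotone problem and the reduction to a known prior. Section \ref{sec3} describes the algorithm; its basic properties, its cost and its stopping condition are analyzed in Sections \ref{sec31}, \ref{sec32} and \ref{sec33}. Section \ref{sec4} returns to problem \eqref{prob}, and Section \ref{sec5} discusses what remains open.

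\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. For positive semidefinite matrices, $M'$ is \emph{$\beta$-far} from $M$ if the relation $(1-\beta)M\preceq M'\preceq(1+\beta)M$ fails. In a rooted tree, each node counts as its own ancestor and descendant, and two nodes are \emph{related} if one is an ancestor of the other. Constants in $O(\cdot)$ are absolute. We assume $n\ge2$.

\section{A Bayesian approach to monotone problems}\label{sec2}
The following assumption concerns the known part of the problem.

\begin{assumption}\label{ass:structure}
The interaction graph has treewidth at most $\tau$, every variable belongs to some $S_j$, and $X$ contains a known cube $x^0+[-r,r]^n$ with $0<r\le1$.
\end{assumption}

We replace $\nabla f$ by a map $G(x)=\sum_{j=1}^mG_j(x_{S_j})$. Each $G_j:[-1,1]^{S_j}\to\R^{S_j}$ is again called an element, and its values are padded with zeros in the sum.

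\begin{assumption}\label{ass:monotone}
Constants $0<\alpha\le1\le L$ are known such that each $G_j$ is bounded by $L$ and $L$-Lipschitz in the maximum norm, and
\[
\ip{G(x)-G(x')}{x-x'}\ge\alpha\|x-x'\|^2\qquad\text{for all }x,x'\in X .
\]
\end{assumption}

There is then a unique $x^*\in X$ with $\ip{G(x^*)}{z-x^*}\ge0$ for all $z\in X$, and it satisfies
\begin{equation}\label{minty}
\ip{G(z)}{z-x^*}\ge\alpha\|z-x^*\|^2\qquad\text{for all }z\in X.
\end{equation}
We look for a point within distance $\varepsilon\in(0,1]$ of $x^*$. Set
\begin{equation}\label{par1}
\Lambda=2+\log\frac{mnL}{\alpha r\varepsilon},\qquad
\varepsilon_1=\frac{\alpha\varepsilon^2}{800},\qquad
\xi=\frac{\varepsilon_1}{8mn},\qquad
\delta=\frac{\varepsilon_1}{4mnL}.
\end{equation}
A \emph{call} at $(j,y)$ returns $G_j(y)$ up to an error of at most $\xi/2$ in the maximum norm. The error is an arbitrary fixed function of $(j,y)$. An \emph{instance} consists of elements satisfying Assumption \ref{ass:monotone} together with such an error function.

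The treewidth is used only through the following standard fact \cite{BGHK95}.

\begin{proposition}\label{prop:tree}
There is a tree on $\{0,1,\ldots,n\}$ with root $0$ such that each path from the root contains at most $D=(\tau+1)(1+\lfloor\log_2n\rfloor)$ nonzero nodes, and each $S_j$ lies on one such path.
\end{proposition}
\begin{proof}
A graph of treewidth at most $\tau$ has a nonempty set of at most $\tau+1$ vertices whose removal leaves components with at most half of the vertices. Arrange this set in a chain below the root, and treat each component recursively below the end of the chain. Adjacent variables become related nodes, and pairwise related nodes lie on one path from the root.
\end{proof}

We fix this tree. We write $\Gamma(v)$ for the set of nonzero ancestors of $v$, and $v_j$ for the lowest node of $S_j$. Thus $S_j\subseteq\Gamma(v_j)$.

\subsection{Reduction to a known prior}\label{sec21}
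To \emph{read} element $j$ at $y$, we round $y$ to a fixed finite grid with maximum-norm error at most $\xi/(4L)$, make one call, and round the answer to multiples of $\xi/4$. The result is within $\xi$ of $G_j(y)$ in the maximum norm. There are finitely many possible queries and answers.

\begin{proposition}\label{prop:minimax}
Suppose that for every finitely supported prior on the instances there is a deterministic algorithm that makes at most $Q$ readings and, with probability at least $9/10$, returns $x\in X$ with $\|x-x^*\|\le\varepsilon/2$. Then there is a randomized algorithm that makes at most $Q$ calls and, on every instance, returns $x\in X$ with $\|x-x^*\|\le\varepsilon$ with probability at least $9/10$.
\end{proposition}
\begin{proof}
Fix a finite $\varepsilon/8$-net of $X$, contained in $X$. The \emph{type} of an instance consists of its table of readings and of a net point $\bar x$ nearest to $x^*$. Consider the finite game in which one player chooses a type, and the other chooses a decision tree of depth at most $Q$ with outputs in the net. The second player wins if the output is within $3\varepsilon/4$ of $\bar x$.

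Given a distribution on types, choose one instance of each type, run the assumed algorithm, and round its output to the net. This wins with probability at least $9/10$. By von Neumann's minimax theorem, some distribution on decision trees wins against every type with probability at least $9/10$. A winning output is within $\varepsilon$ of $x^*$.
\end{proof}

\section{A multilevel polling algorithm for a known prior}\label{sec3}
Throughout this section the instance is drawn from a fixed, finitely supported prior. For a sufficiently large absolute constant $C_0$, we set
\begin{equation}\label{par2}
\begin{gathered}
P=\lceil C_0(D+1)\Lambda\rceil,\qquad q=\Big\lceil\sqrt{\log n/\log P}\,\Big\rceil,\qquad N=P^{5q+3},\qquad K=P^{20}n^{2/q},\\
\lambda=\frac1{100nN},\qquad \kappa=\frac\lambda2\Big(\frac{\lambda\delta r}{8D}\Big)^2,\qquad
\rho=\frac1{32KN},\qquad \zeta=\frac{\rho}{100N^3},\qquad \eta=\frac{\zeta}{64K^2}.
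\end{gathered}
\end{equation}
Since $q\log P=O(\log n+\log P)$, both $\log(1/\lambda)$ and $\log(1/\kappa)$ are $O(\Lambda+\log P)$, with constants independent of $C_0$. We can therefore choose $C_0$ so that
\begin{equation}\label{par3}
P\ge100,\qquad 1+\log\frac1\lambda\le P,\qquad 16(D+1)\log\frac{D+2}{\kappa}\le P^2 .
\end{equation}

Let $V$ be uniform on $x^0+[-r,r]^n$ and independent of the instance, and let
\[
Y=(1-\delta)x^*+\delta V\in X .
\]
We denote by $\pi$ the conditional law of $Y$ given the readings made so far. The algorithm is deterministic and never observes $V$. Hence, given the readings, $V$ remains uniform and independent of the instance.

\paragraph{Cells.}
The algorithm keeps a set $\Omega\subseteq X$. For each node $v$ it also keeps a partition $\cP_v$ of $\Omega$ into Borel sets, called \emph{cells}, which refines the partition of the parent of $v$. A cell belongs to one node. It may lose points over time, while keeping its identity, and it never gains points. Initially $\Omega=X$, and each node has the single cell $X$, of \emph{generation} $0$.

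For $C\in\cP_v$ we write $\hat y=(1,y_{\Gamma(v)})$ and define the moment matrix and the leverage
\[
M_C=\int_C\hat y\hat y^T\,d\pi(y),\qquad \ell_C(y)=\pi(C)\,\hat y^TM_C^{-1}\hat y .
\]
The inverse exists when $\pi(C)\ge\lambda$, by Proposition \ref{prop:basic} below. Algorithm \ref{alg:cells} drops very unlikely cells and moves points of large leverage to new cells. It makes no readings, and it preserves the refinement property.

\begin{algorithm}[ht]
\caption{\texttt{Update-Cells}}\label{alg:cells}
\While{true}{
\uIf{$\pi(\Omega)<1/2$}{abort\;}
\uElseIf{some cell $C$ has $\pi(C)<\lambda$}{\emph{discard} $C$: delete its points from $\Omega$ and from all cells, and remove $C$ from its partition\;}
\uElseIf{some cell $C\in\cP_v$ has $\sup_{y\in C}\ell_C(y)>4K$}{
\lIf{$C$ has generation $q$ or has already been split $P^4$ times}{abort}
\emph{split} $C$: let $C'=\{y\in C\mid\ell_C(y)>K\}$; at each descendant of $v$, including $v$, delete $C'$ from all cells and create a new cell equal to $C'$, whose generation is that of $C$ plus one\;}
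\Else{\Return\;}
}
\end{algorithm}

When Algorithm \ref{alg:cells} returns, we have $\pi(\Omega)\ge1/2$, and every cell satisfies $\pi(C)\ge\lambda$ and $\ell_C\le4K$ on $C$. Let $\cH_v$ be the space of functions on $\Omega$ that are affine in $y_{\Gamma(v)}$ on each cell of $\cP_v$. These spaces increase along each path from the root. For $\varphi\in\cH_v$ and $y\in C\in\cP_v$, the Cauchy--Schwarz inequality gives $\pi(C)\varphi(y)^2\le4K\int_C\varphi^2d\pi$, and hence
\begin{equation}\label{sup}
\pi(C)\sup_C|\varphi|\le4K\int_C|\varphi|\,d\pi .
\end{equation}
The orthogonal projection $\Pi_v$ of $L^2(\Omega,\pi)$ onto $\cH_v$ acts on each cell by the kernel $\hat y^TM_C^{-1}\hat y'$, whose absolute value is at most $4K/\pi(C)$. Therefore
\begin{equation}\label{proj}
\sup_\Omega|\Pi_v\psi|\le4K\|\psi\|_{L^\infty}.
\end{equation}

\paragraph{Poll directions.}
A node is \emph{refreshed} only after Algorithm \ref{alg:cells} has returned. To refresh $v\neq0$ with parent $u$, consider the orthogonal complement of $\cH_u$ in $\cH_v$, equipped with the norm of $L^1(\Omega,\pi)$. By Auerbach's lemma it has a basis of unit vectors $\theta_a$ whose coordinate functionals have norm one. By the Hahn--Banach theorem, these functionals are given by functions $\tilde s_a$ with $\|\tilde s_a\|_{L^\infty}=1$. We put $s_a=(\Pi_v-\Pi_u)\tilde s_a$ and say that the \emph{index} $a$ has node $v(a)=v$. The root has the single index $0$, with $\theta_0=1$ and $s_0=1/\pi(\Omega)\in[1,2]$.

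At the moment of the refresh, by \eqref{proj}, any indices $a,b$ of $v$ satisfy
\begin{equation}\label{frame}
\int_\Omega|\theta_a|\,d\pi\le1,\qquad \sup_\Omega|s_a|\le8K,\qquad \int_\Omega\theta_as_b\,d\pi=\mathbf 1_{a=b}.
\end{equation}
For $v\ne0$, both $\theta_a$ and $s_a$ are orthogonal to $\cH_u$. The node stores these functions, as one affine function per cell, together with the matrices $M_C$ of its cells.

A node is \emph{stale} if it has never been refreshed, if one of its cells has been created or discarded since its last refresh, or if some current $M_C$ is $\eta$-far from the stored one. Whenever a node is refreshed, so are all its descendants.

Suppose that no node is stale, and let $I$ be the set of nonzero indices. The functions $\theta_a$ of the ancestors of $i$ form a basis of $\cH_i$, and this space contains the coordinate function $y_i$. Expanding each coordinate in this way gives
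\begin{equation}\label{expand}
y=c+\sum_{a\in I}\theta_a(y)A_a\qquad\text{for all }y\in\Omega ,
\end{equation}
where $c\in\R^n$, and $A_a\in\R^n$ is supported on the descendants of $v(a)$. The $i$-th coordinates of these vectors change only when $i$ is refreshed. We use $c$ as the current iterate and the $A_a$ as poll directions. The complete method is Algorithm \ref{alg:main}.

\begin{algorithm}[ht]
\caption{\texttt{Lazy Multilevel Polling}}\label{alg:main}
Set $\Omega=X$ and $\cP_v=\{X\}$ for all $v$\;
\While{true}{
Run \texttt{Update-Cells}\;
\lIf{no node is stale}{\Return $c$}
Refresh all stale nodes and their descendants\;
\For{each $j$ such that $v_j$ has just been refreshed}{
Read element $j$ at $c_{S_j}$, and at $(c\pm\rho A_a)_{S_j}$ for all $a$ with $v(a)\in\Gamma(v_j)$\;}
Update $\pi$\;
}
\end{algorithm}

\subsection{Basic properties}\label{sec31}
We begin with two bounds that hold on every run.

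\begin{proposition}\label{prop:basic}
\begin{enumerate}[(a)]
\item If $\pi(C)\ge\lambda$, then $\kappa\,\mathrm{Id}\preceq M_C\preceq(D+1)\,\mathrm{Id}$.
\item At most $N/P$ cells are ever created at the nodes of a given path from the root. Hence at most $nN$ cells are created in total, and $\dim\cH_v\le N$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The upper bound holds for every cell, since $\|\hat y\|^2\le D+1$. For the lower bound, let $w=(w_0,w')$ be a unit vector and $t=\lambda\delta r/(8D)$. If $\|w'\|_1\le1/4$, then $|w^T\hat y|\ge1/2$ on $X$. Otherwise $|w'_i|\ge1/(4D)$ for some $i$. Given the instance and the other coordinates of $V$, the variable $Y_i$ is uniform on an interval of length $2\delta r$. Thus $\pi\{|w^T\hat y|\le t\}\le4Dt/(\delta r)=\lambda/2$. In both cases $w^TM_Cw\ge\lambda t^2/2=\kappa$.

(b) The path has at most $D+1\le P$ cells of generation $0$. Every other cell on it arises from the split of a cell on the same path. Each cell is split at most $P^4$ times, and each split creates at most $P$ cells on the path. The total is at most $P\sum_{i=0}^qP^{5i}\le P^{5q+2}=N/P$.
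\end{proof}

Since the prior is finitely supported, $\pi$ changes a bounded number of times. If a batch of readings leaves $\pi$ unchanged, the next iteration returns. Together with (b), this shows that runs have bounded length, so all stopping times below are bounded.

Two indices are called related if their nodes are related. The next result shows that the stored functions remain almost biorthogonal.

\begin{proposition}\label{prop:biorth}
If no node is stale, then all related indices $a,b\in I\cup\{0\}$ satisfy
\[
\Big|\int_\Omega\theta_as_b\,d\pi-\mathbf 1_{a=b}\Big|\le\zeta .
\]
In particular, $|\int_\Omega\theta_a\,d\pi|\le\zeta$ for all $a\in I$.
\end{proposition}
\begin{proof}
Let $v$ be the lower of the two nodes. Let $\pi'$ be the posterior at the last refresh of $v$, and let all cells in this proof be taken at that time. No ancestor of $v$ has been refreshed since then. Hence both functions belonged to $\cH_v$ at that time, and the integral of their product was exactly $\mathbf 1_{a=b}$.

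On each cell of $v$, the integral of $\theta_as_b$ is the bilinear form of $M_C$ applied to two fixed coefficient vectors. Since $v$ is not stale, the total integral has changed by at most
\[
\eta\sum_{C\in\cP_v}\|\theta_a\|_{L^2(C,\pi')}\|s_b\|_{L^2(C,\pi')}
\le8K\eta\sum_{C\in\cP_{v(a)}}\pi'(C)\sup_C|\theta_a| .
\]
Here we used that $\cP_v$ refines $\cP_{v(a)}$. At the last refresh of $v$, the node $v(a)$ was either refreshed or not stale. So each $\pi'(C)$ in the last sum is at most $1+\eta$ times the mass stored by $v(a)$. By \eqref{sup} and \eqref{frame}, the sum is at most $8K$, and the change is at most $64K^2\eta=\zeta$. The last claim is the case $b=0$, because $s_0\ge1$.
\end{proof}

List the nonzero indices along each path from the root, with ancestors first and a fixed order within each node. The place of $a$ in this list does not depend on the path. We call it the \emph{position} of $a$; it is at most $N$. Distinct indices with the same position are unrelated. A \emph{composite point} is a point
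\[
z=c+\rho\sum_{a\in J}\sigma_aA_a,\qquad\sigma_a\in\{-1,1\},
\]
where $J\subseteq I$ is a possibly empty set of indices with a common position. On each path from the root, $z$ agrees with $c$ or with a single poll point $c\pm\rho A_a$ whose node $v(a)$ is on that path.

\begin{proposition}\label{prop:feasible}
If no node is stale, every composite point belongs to $X$. In particular, the readings in Algorithm \ref{alg:main} are well defined.
\end{proposition}
\begin{proof}
Each constraint of $X$ involves one path. It therefore suffices to show that, on each path from the root, $z$ agrees with a point of $X$.

Consider the at most $N$ indices of such a path, including $0$, and the matrix $W_{ab}=\int_\Omega\theta_as_b\,d\pi$. By Proposition \ref{prop:biorth}, $W$ differs from the identity by at most $N\zeta\le\rho/100$ in the $\ell_1$ operator norm. With $e_a$ the coordinate vectors, put $e=e_0$ if $z$ agrees with $c$ on the path, and $e=e_0+\sigma\rho e_a$ if it agrees with $c+\sigma\rho A_a$. The solution of $Ww=e$ satisfies $\|w-e\|_1\le\rho$, so $\|w-e_0\|_1\le2\rho$. It follows that
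\[
\psi=\sum_bw_bs_b\ge s_0-16K\rho>0\quad\text{on }\Omega .
\]
The integrals $\int_\Omega\theta_b\psi\,d\pi$ are the entries of $e$. Hence $\psi\,d\pi$ is a probability measure on $\Omega$. Its mean lies in $X$ and, by \eqref{expand}, agrees with $z$ on the path.
\end{proof}

\subsection{Complexity analysis}\label{sec32}
Time advances by one at each split, each discard and each batch of readings. The posterior is a martingale and cells only lose points. Thus, from the creation of $C$ onwards, $M_C$ is a supermartingale in the semidefinite order. We set $M_C=0$ once $C$ is discarded. If the event defining a stopping time never occurs, that time is taken to be the end of the run.

\begin{proposition}\label{prop:count}
Let $0<\beta\le1/2$, and let $t_0\le t_1\le\cdots$ be stopping times, none earlier than the creation of $C$. Consider the number of $i$ such that $\pi(C)\ge\lambda$ at time $t_i$ and $M_C(t_{i+1})$ is $\beta$-far from $M_C(t_i)$. Given the history at $t_0$, its expectation is at most $P^2/\beta^2$.
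\end{proposition}
\begin{proof}
Let $Z_i=M_C(t_i)+\kappa\,\mathrm{Id}$, and let $1+u_k$ be the eigenvalues of $Z_i^{-1}Z_{i+1}$. Then
\[
\log\det Z_i-\log\det Z_{i+1}=\sum_k\big(u_k-\log(1+u_k)\big)-\operatorname{tr}\big(Z_i^{-1}(Z_{i+1}-Z_i)\big).
\]
The trace has nonpositive conditional expectation, and every term of the sum is nonnegative. If $i$ is counted, then $Z_i\preceq2M_C(t_i)$ by Proposition \ref{prop:basic}(a). Hence some $|u_k|\ge\beta/2$, and the sum is at least $\beta^2/16$. Finally, $\log\det Z_i$ stays in an interval of length at most $(D+1)\log((D+2)/\kappa)$. Summing over $i$ and using \eqref{par3} proves the claim.
\end{proof}

We apply this first to the cell operations and then to the refreshes. When we sum over cells, we enumerate them in order of creation and condition on the history at creation.

\begin{proposition}\label{prop:abort}
The probability that $Y\notin\Omega$ at the end of the run is at most $1/100$. The probability that Algorithm \ref{alg:main} aborts is at most $4/100$.
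\end{proposition}
\begin{proof}
There are at most $nN$ discards, and each removes $Y$ with conditional probability less than $\lambda$. Since $nN\lambda=1/100$, the first claim follows. By Markov's inequality, an abort caused by $\pi(\Omega)<1/2$ then has probability at most $2/100$.

Next, consider two consecutive times at which a cell $C$ is selected for splitting, and let $M,M'$ be its moment matrices at these times, before the splits. After the first split, every remaining point has leverage at most $K$ with respect to $M$. If $M'$ were not $\frac12$-far from $M$, all leverages at the second time would be at most $3K$, and $C$ would not be selected. By Proposition \ref{prop:count}, after any selection the expected number of further selections is at most $4P^2$. So $8P^2$ further selections occur with conditional probability at most $1/2$. Iterating, $C$ is selected more than $P^4$ times with probability at most $2^{-\lfloor P^2/8\rfloor}$. There are at most $nN\le e^P$ cells, so this cause of abort has probability at most $1/100$.

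It remains to consider cells of generation $q$. Let $b(C)$ be the mass of $C$ at its creation. Discards take priority, so a cell with $b(C)<\lambda$ is never selected for splitting. If $b(C)\ge\lambda$, the maximal inequality for nonnegative supermartingales bounds the expected largest mass ever held by $C$ by
\[
b(C)+\int_{b(C)}^1\frac{b(C)}{t}\,dt\le b(C)\Big(1+\log\frac1\lambda\Big)\le P\,b(C).
\]
The mean of $\ell_C$ over $C$ is the order of $M_C$, which is at most $P$. Hence each split satisfies $\pi(C')\le P\pi(C)/K$.

Fix a path from the root. A cell $C$ creates at most $P^5$ cells on it, and their expected total mass at creation is at most $(P^7/K)\,b(C)$. By induction, the expected sum of $b(C)$ over the cells of generation $q$ on the path is at most $P(P^7/K)^q$. There are at most $n$ maximal paths. The probability that some cell of generation $q$ has $b(C)\ge\lambda$ is therefore at most
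\[
\frac{nP}{\lambda}\Big(\frac{P^7}{K}\Big)^q=\frac{100\,n^2P^{12q+4}}{K^q}=100\,P^{4-8q}\le\frac1{100}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cost}
The expected number of readings of Algorithm \ref{alg:main} is at most $6mN^2P^2/\eta^2$.
\end{proposition}
\begin{proof}
Fix $j$. After the first iteration, $v_j$ is refreshed only if one of its ancestors is stale. Creations and discards of cells on this path account for at most $2N/P\le N$ such iterations. In any other such iteration, some cell on the path has a moment matrix that is $\eta$-far from its value at the previous refresh of its node. We apply Proposition \ref{prop:count} to each of the at most $N$ cells, with the refreshes of its node as stopping times. Thus $v_j$ is refreshed at most $1+N+NP^2/\eta^2\le3NP^2/\eta^2$ times in expectation. Each time, element $j$ is read at no more than $2N$ points.
\end{proof}

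\subsection{Stopping condition}\label{sec33}
Algorithm \ref{alg:main} stops when the last readings have left all stored moments almost unchanged. We now prove that this can only happen near the solution. This is the step that uses the monotonicity of $G$.

\begin{proposition}\label{prop:stop}
Suppose that Algorithm \ref{alg:main} returns $c$. Given the readings, the expectation of $\|c-x^*\|^2\,\mathbf 1_{Y\in\Omega}$ is at most $2\varepsilon_1/\alpha$.
\end{proposition}
\begin{proof}
Fix one instance in the support of the prior that is consistent with the readings, and call its map $\bar G$. For each composite point $z$ and each $j$, element $j$ has been read at $z_{S_j}$. Hence the true map satisfies $\|G(z)-\bar G(z)\|_1\le2mn\xi$. We also have $\|\bar G(z)\|_1\le mnL$ and $\|Y-x^*\|_\infty\le2\delta$. By \eqref{minty}, \eqref{par1} and Proposition \ref{prop:feasible}, almost surely
\begin{equation}\label{key}
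\ip{\bar G(z)}{z-Y}\ge\alpha\|z-x^*\|^2-\varepsilon_1\qquad\text{for all composite }z .
\end{equation}

Put $g=\bar G(c)$, and $\Delta_{a\sigma}=\bar G(c+\sigma\rho A_a)-g$ for $a\in I$ and $\sigma=\pm1$. Only elements whose path passes through $v(a)$ contribute to $\Delta_{a\sigma}$. This vector is therefore supported on nodes related to $v(a)$, and no element contributes to two unrelated indices. Consequently, for composite $z$,
\begin{equation}\label{super}
\bar G(z)=g+\sum_{a\in J}\Delta_{a\sigma_a},\qquad\text{and}\qquad
\ip{\Delta_{a\sigma}}{A_b}=0\quad\text{if $a,b$ are unrelated.}
\end{equation}
With $a,b$ ranging over $I$, define
\[
B=\sum_b|\ip{g}{A_b}|,\qquad
T=\sum_{a,\sigma}\sum_b|\ip{\Delta_{a\sigma}}{A_b}|,\qquad
U=\sum_{a,\sigma}\ \sum_{b:\,v(b)\in\Gamma(v(a))}|\ip{\Delta_{a\sigma}}{A_b}| .
\]
All integrals below are over $\Omega$ with respect to $\pi$. By \eqref{expand} and Proposition \ref{prop:biorth},
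\begin{equation}\label{drift}
\Big|\int\ip{g}{y-c}\Big|\le\zeta B .
\end{equation}
In view of \eqref{key} with $z=c$, it suffices to prove that $\zeta B\le\varepsilon_1$.

\smallskip
\noindent\emph{Step 1: bounding $T$ by $U$.}
Fix two positions $p,p'$ and a sign $\sigma$. Let $J$ be the set of indices of position $p$. Let $J'$ be the set of indices $b$ of position $p'$ whose node is a strict descendant of $v(a)$ for some $a\in J$. This index $a=a(b)$ is the only member of $J$ related to $b$. Let $\sigma_b\in\{-1,1\}$ be a sign of $\ip{\Delta_{a(b)\sigma}}{A_b}$, and put
\[
u=\sigma\sum_{a\in J}A_a,\qquad u'=\sum_{b\in J'}\sigma_bA_b,\qquad
\Delta=\sum_{a\in J}\Delta_{a\sigma},\qquad \Delta'=\sum_{b\in J'}\Delta_{b\sigma_b}.
\]
The points $c+\rho u$ and $c+\rho u'$ are composite, so they lie in $X$. Monotonicity of $\bar G$ gives $\ip{\Delta-\Delta'}{u-u'}\ge0$. By \eqref{super},
\[
\sum_{b\in J'}|\ip{\Delta_{a(b)\sigma}}{A_b}|=\ip{\Delta}{u'}\le\ip{\Delta}{u}+\ip{\Delta'}{u'}-\ip{\Delta'}{u}\le U ,
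\]
because the last three inner products expand into signed sums of distinct terms of $U$. Summing over $p,p',\sigma$ covers every nonzero term of $T-U$. Hence
\begin{equation}\label{TU}
T\le3N^2U,\qquad\text{and in particular}\qquad\zeta T\le\rho U .
\end{equation}

\smallskip
\noindent\emph{Step 2: superposing the polls.}
Define the affine functions
\[
h_{a\sigma}(y)=\ip{\Delta_{a\sigma}}{y-c}-\sigma\rho\ip{g+\Delta_{a\sigma}}{A_a}.
\]
By \eqref{super} and \eqref{key}, for $\pi$-almost every $y$ and every composite $z$,
\[
\ip{g}{y-c}+\sum_{a\in J}h_{a\sigma_a}(y)=\ip{\bar G(z)}{y-z}\le\varepsilon_1 .
\]
For each $y$ and each position $p$, we choose $J$ and the signs so as to maximize the left side. This yields
\[
\sum_{a\text{ of position }p}\ \sum_\sigma h_{a\sigma}(y)_+\le2\big(\varepsilon_1-\ip{g}{y-c}\big).
\]
We integrate, use \eqref{drift}, and sum over the positions to obtain
\begin{equation}\label{H}
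H:=\sum_{a,\sigma}\int(h_{a\sigma})_+\le2N(\varepsilon_1+\zeta B).
\end{equation}

\smallskip
\noindent\emph{Step 3: bounding $B$ and $U$ by $H$.}
By \eqref{expand}, on $\Omega$ we have
\begin{equation}\label{hexp}
h_{a\sigma}=\sum_{b'\in I}\ip{\Delta_{a\sigma}}{A_{b'}}\,\theta_{b'}-\sigma\rho\ip{g+\Delta_{a\sigma}}{A_a}\,\theta_0 .
\end{equation}
Proposition \ref{prop:biorth} and \eqref{TU} then give
\[
\int h_{a\sigma}=-\sigma\rho\,\pi(\Omega)\ip{g}{A_a}+E_{a\sigma},\qquad
\sum_{a,\sigma}|E_{a\sigma}|\le\zeta T+\rho U\le2\rho U .
\]
For each $a$, choose the sign $\sigma$ that makes the first term nonnegative. Since $\pi(\Omega)\ge1/2$, summing over $a$ gives $\rho B/2\le H+2\rho U$, that is,
\begin{equation}\label{B}
B\le2H/\rho+4U .
\end{equation}
If we sum over both signs instead, the first terms cancel. As $|h|=2h_+-h$, we get
\begin{equation}\label{abs}
\sum_{a,\sigma}\int|h_{a\sigma}|\le2H+2\rho U .
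\end{equation}

Now let $v(b)\in\Gamma(v(a))$. Every index with a nonzero coefficient in \eqref{hexp} is related to $a$, and hence to $b$. By Proposition \ref{prop:biorth}, $\int h_{a\sigma}s_b$ differs from $\ip{\Delta_{a\sigma}}{A_b}$ by at most $\zeta$ times the sum of the absolute values of the coefficients in \eqref{hexp}. Over all $a$ and $\sigma$, these sums add up to at most $T+\rho(2B+U)\le2(T+B)$. For each $a$ there are at most $N$ choices of $b$, and $|s_b|\le8K$. By \eqref{abs},
\[
U\le8KN(2H+2\rho U)+2N\zeta(T+B).
\]
Since $16KN\rho=1/2$, this becomes
\begin{equation}\label{U}
U\le H/\rho+4N\zeta(T+B).
\end{equation}

\smallskip
\noindent\emph{Step 4: conclusion.}
Using \eqref{TU} and \eqref{B}, then \eqref{U}, and then \eqref{H}, we find
\begin{align*}
T+B&\le7N^2U+\frac{2H}\rho\le\frac{9N^2H}\rho+28N^3\zeta(T+B)\\
&\le\frac{18N^3\varepsilon_1}\rho+\frac{46N^3\zeta}\rho(T+B).
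\end{align*}
By \eqref{par2}, the last coefficient is less than $1/2$. Hence $B\le36N^3\varepsilon_1/\rho$, and so $\zeta B\le\varepsilon_1$.
\end{proof}

We can now state the main result for monotone problems.

\begin{theorem}\label{thm:vi}
There is an absolute constant $C$ with the following property. Under Assumptions \ref{ass:structure} and \ref{ass:monotone}, with $\Lambda$ as in \eqref{par1}, there is a randomized algorithm, depending only on the known data, that on every instance returns $x\in X$ with $\|x-x^*\|\le\varepsilon$ with probability at least $9/10$. For every $\gamma\in(0,1]$, its number of element calls is at most
\[
m\,n^\gamma\big((\tau+1)\Lambda\big)^{C/\gamma}.
\]
\end{theorem}
\begin{proof}
Given a finitely supported prior, run Algorithm \ref{alg:main} with a budget of $Q=\lceil600mN^2P^2/\eta^2\rceil$ readings. Return $x^0$ if it aborts or would exceed the budget. By Propositions \ref{prop:abort} and \ref{prop:cost}, the probability that one of these events occurs, or that $Y\notin\Omega$ at the end, is at most $6/100$. By Proposition \ref{prop:stop} and Markov's inequality, the algorithm returns $c$ with $Y\in\Omega$ and $\|c-x^*\|>\varepsilon/2$ with probability at most $8\varepsilon_1/(\alpha\varepsilon^2)=1/100$. Moreover, $c\in X$ by Proposition \ref{prop:feasible}. Proposition \ref{prop:minimax} now gives a randomized algorithm with at most $Q$ calls.

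By \eqref{par2},
\[
\log(Q/m)=O\Big(q\log P+\frac{\log n}q\Big)=O\Big(\log P+\sqrt{\log n\,\log P}\Big).
\]
By the inequality of arithmetic and geometric means, this is at most $\gamma\log n+O(\log P)/\gamma$. Finally, $D=O((\tau+1)\Lambda)$ and $\Lambda\ge2$, so $\log P=O(\log((\tau+1)\Lambda))$.
\end{proof}

\begin{remark}
Suppose that $G$ is only monotone. We can apply the theorem to $G(x)+\alpha x$ with $\alpha=\varepsilon/(4n)$ and accuracy $\varepsilon/(2mnL)$. By \eqref{minty}, the regularized solution $x_\alpha$ satisfies $\ip{G(z)}{x_\alpha-z}\le2\alpha n$ for all $z\in X$. The output $x$ therefore satisfies $\sup_{z\in X}\ip{G(z)}{x-z}\le\varepsilon$. This covers convex--concave saddle problems and monotone games with small treewidth, with no convexity assumption on their local terms.
\end{remark}

\section{The case of convex partially separable functions}\label{sec4}
We return to problem \eqref{prob}, in which only function values are available.

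\begin{assumption}\label{ass:convex}
The function $f$ is convex on $X$. Each $f_j$ is differentiable on $[-2,2]^{S_j}$, and $\nabla f_j$ is bounded by $L$ and $L$-Lipschitz in the maximum norm, for a known $L\ge1$.
\end{assumption}

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{ass:structure} and \ref{ass:convex} hold, let $0<\varepsilon\le1$, and put $\Lambda=2+\log(mnL/(r\varepsilon))$. There is a randomized algorithm that uses only values of the elements and, with probability at least $9/10$, returns $x\in X$ with
\[
f(x)\le\min_Xf+\varepsilon .
\]
For every $\gamma\in(0,1]$, it makes at most $m\,n^\gamma((\tau+1)\Lambda)^{C/\gamma}$ element evaluations. In particular, $m\,n^{o(1)}$ evaluations suffice whenever $(\tau+1)\Lambda=n^{o(1)}$.
\end{theorem}
\begin{proof}
Let $\alpha=\varepsilon/n$ and $G(x)=\nabla f(x)+\alpha x$, where each term $\alpha x_i$ is assigned to one element containing $i$. Assumption \ref{ass:monotone} holds with $L+1$ in place of $L$. The solution $x^*$ minimizes $f+\frac\alpha2\|\cdot\|^2$ on $X$, so $f(x^*)\le\min_Xf+\varepsilon/2$. Since $\|\nabla f\|_1\le mnL$, it suffices to apply Theorem \ref{thm:vi} with accuracy $\varepsilon/(2mnL)$. The resulting value of $\Lambda$ in \eqref{par1} is within a constant factor of the present one.

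Forward differences with step $\xi/(2L)$ give $\nabla f_j$ with error at most $\xi/4$, so they implement a call. Each $S_j$ is a clique of the interaction graph, and hence $|S_j|\le\tau+1$. A call thus costs at most $\tau+2$ evaluations, and this factor is absorbed by increasing $C$. For the last claim, take $\gamma=\sqrt{\log((\tau+1)\Lambda)/\log n}$.
\end{proof}

\begin{remark}
The factor $m$ cannot be avoided. Take $X=[-1,1]^n$, $S_j=\{j\}$ and $f_j(x_j)=\pm x_j$ with independent uniform signs. An algorithm that makes fewer than $m$ evaluations leaves some sign unknown. It then has error at least $1$ with probability at least $1/2$.
\end{remark}

\begin{remark}
Exact values are not needed. If the computed values of each element differ from $f_j$ by a fixed error function bounded by $\xi^2/(16L)$, the forward differences still have error at most $\xi/2$. This tolerance is polynomial in $\varepsilon/(mnL)$.
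\end{remark}

\section{Conclusions}\label{sec5}
We have shown that, on structures of small treewidth, convexity of the objective alone is enough for an almost linear number of element evaluations. The way in which the objective is split into elements may be arbitrary, and the smoothness constant and the accuracy enter only through their logarithms. The argument uses only monotonicity of the full map, so it also applies to variational inequalities.

The result has three limitations. First, it bounds evaluations and not running time: the algorithm requires the solution of a very large finite game, and we do not know an efficient version. Second, the factor $n^{o(1)}$ comes from the generations of outlier cells, and we do not know whether it can be replaced by a polylogarithmic factor. Third, the superposition of polls relies on small separators, for the constraints as well as for the elements. For convex elements no such restriction is needed \cite{DJLPY22}. Whether it is necessary when only the sum is convex remains open.

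\end{document}
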